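# Diagonalizing the SU(d) Heisenberg Chain in Every $S_n$ Irrep with Polynomially Many Exchange Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit circuit of nearest-neighbor exchange gates that carries a complete eigenbasis of the uniform SU($d$) Heisenberg chain, with open or periodic boundary, to the Young basis. For $n\ge4$ sites and error $\varepsilon$ in operator norm, the circuit has $O(n^{17}/\varepsilon^3)$ gates. It uses no ancillas and is the same for every local dimension $d$ and every $S_n$ irrep. It therefore covers the nested Bethe ansatz of unbounded rank, without solving any Bethe equation. The circuit is a discrete adiabatic evolution between the chain Hamiltonian and the Young–Jucys–Murphy (YJM) elements, the two ingredients of the $S_n$-equivariant convolutional quantum alternating ansätze. We prove that this evolution converges at a polynomial rate with no assumption on spectral gaps. The proof uses Lusztig's periodic Kazhdan–Lusztig basis to continue the evolution analytically in its running time.

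## I. Introduction

Preparing eigenstates of interacting systems is a central goal of quantum computing, and symmetry is a natural resource for it. Zheng, Li, Liu, Strelchuk and Kondor [1] introduced the $S_n$-equivariant convolutional quantum alternating ansätze ($S_n$-CQA) for systems with SU($d$) symmetry. These alternate a mixer built from YJM elements with a problem Hamiltonian, for which the standard choice is the open Heisenberg chain
$$H_S=\sum_{j=1}^{n-1}(j,j+1).$$
They proved that the ansätze reach every state of every $S_n$ irrep, with no bound on the depth. They also asked whether a symmetric adiabatic evolution from the YJM elements can reach eigenstates in polynomial time.

The chain $H_S$ is solved by the nested Bethe ansatz [3,4], but this solution does not by itself give efficient circuits. Such circuits are known for free fermions [5] and for the folded XXZ model [6]. The published circuits for general Heisenberg eigenstates [7–9], including a recent one for SU(3) [10], have exponential cost in the worst case. Lutz, Piroli, Styliaris and Cirac [11] proposed adiabatic preparation with parent Hamiltonians built from conserved charges. They found numerical evidence for polynomial gaps in Richardson–Gaudin models, and explained why their protocol does not apply as it stands to the XXZ chain.

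In this paper we give a polynomial-size symmetric circuit for all eigenstates of $H_S$, and of its periodic version, at once. In Section III we write down the circuit and state that it approximately diagonalizes the chain in every irrep (Theorem 1). Its size is independent of $d$, so $d$ may grow with $n$. This answers the adiabatic question of [1] for the uniform chain, along a path different from the linear interpolation considered there.

In Section IV we state the adiabatic theorem behind this result (Theorem 2). For a family of integrable evolutions with slowness parameter $s$, the error is $O(n^6/s)$ in operator norm, however close the energy levels come. All proofs are in the Supplemental Material (SM).

Several ingredients are classical. Our gates form a quantum Knizhnik–Zamolodchikov (qKZ) connection, which is compatible with Cherednik's affine KZ equation [12,13]. For the open chain they are arranged as in Sklyanin's construction [14]. Tarasov and Varchenko [15] showed that Bethe vectors are the leading terms of asymptotic qKZ solutions; see [16] for an adiabatic interpretation. Degenerations of Bethe algebras to the YJM algebra appear in [17], and their relation to crystals in [18]. These results hold at fixed $n$, and our contribution is a convergence rate polynomial in $n$. One step, which turns exponentially large bounds into a polynomial rate, is in the spirit of the polynomial method of [19].

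## II. Background on the Symmetric Group and Root Systems

The group $S_n$ permutes the factors of $(\mathbb C^d)^{\otimes n}$ and commutes with SU($d$). By Schur–Weyl duality, this space is a sum of copies of the irreps $S^\lambda$ with at most $d$ rows. The YJM elements
$$X_m=\sum_{j<m}(j,m),\qquad 2\le m\le n,$$
are diagonal in the orthonormal Young basis $\{|T\rangle\}$, indexed by standard tableaux. Their eigenvalues are integers and determine $T$. Moreover, $X_m$ commutes with $S_{m-1}$ [2].

Write $\tau_j=(j,j+1)$. Throughout, $n\ge4$, and $H$ is either the open chain $H_S$ or the periodic chain $H_S+(1,n)$. Norms of matrices are operator norms, and $C$ denotes a large absolute constant.

We attach a root system $\Phi$ in a Euclidean space $\mathfrak h$ to each chain. In both cases the simple affine roots include $a_j(x)=x_{j+1}-x_j$ for $1\le j<n$.

- For the periodic chain, $\Phi=A_{n-1}$, $\mathfrak h=\mathbb R^n/\mathbb R(1,\dots,1)$, and $a_0=1+x_1-x_n$.
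- For the open chain, $\Phi=D_n$, $\mathfrak h=\mathbb R^n$, $a_n=x_1+x_2$, and $a_0=1-x_{n-1}-x_n$.

Write $a_j(x)=\langle\beta_j,x\rangle+\delta_{j0}$, so that $\beta_0=-\theta$ with $\theta$ the highest root. The simple reflections are $r_jx=x-a_j(x)\beta_j$, and $r_\alpha$ is the linear reflection in a root $\alpha$. Let $N$ be the number of positive roots and $W$ the finite Weyl group, with longest element $w_0$. Let $Q$ and $Q^*$ be the root and weight lattices.

The $r_j$ generate $W_{\rm aff}=W\ltimes Q$. This group acts simply transitively on the alcoves, which are the images of
$$A^+=\{\mu\in\mathfrak h: a_j(\mu)>0\text{ for all }j\}.$$

## III. The Exchange Circuit

Fix $s>0$. For real $k$ define
$$K_j(k)=\frac{is+k\tau_j}{is+k},\qquad K_j(\infty)=\tau_j .$$
Up to a phase, this is the exchange gate $\exp(-i\arctan(k/s)\,\tau_j)$. A *sweep* of the first $m$ sites is
$$\Sigma_m(k)=K_{m-1}(k')\cdots K_1(k')\;K_1(k)\cdots K_{m-1}(k),$$
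where $k'=k$ for the open chain and $k'=\infty$ for the periodic chain. For an integer $M$, set
$$U_m=\Sigma_m(M-1)\cdots\Sigma_m(1)\Sigma_m(0),\qquad U=U_2U_3\cdots U_n. \tag{1}$$

For the open chain, a sweep with $k\ll s$ is a Trotter step of the $m$-site Hamiltonian. A sweep with $k\gg ns$ is a short evolution under $X_m$. Thus $U_m$ slowly detaches site $m$ from the chain.

**Theorem 1.** *Let $n\ge4$, $0<\varepsilon<1$, $s\ge Cn^6/\varepsilon$ and $M\ge Cn^3s^2/\varepsilon$. For every $\lambda\vdash n$ there is an orthonormal eigenbasis $\{|\psi_T\rangle\}$ of $H$ in $S^\lambda$ such that, on $S^\lambda$,*
$$\Big\|U-\sum_T|T\rangle\langle\psi_T|\Big\|\le\varepsilon .$$
*The circuit has $n(n-1)M$ gates, which is $O(n^{17}/\varepsilon^3)$ for the smallest allowed $s$ and $M$.*

Let $E_T$ be the energy of $\psi_T$. Let $\Pi_T$ project onto the joint YJM eigenspace labeled by $T$ in $(\mathbb C^d)^{\otimes n}$. Applying Theorem 1 to each copy of each irrep gives the following.

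**Corollary 1.** *For every $d$, with $U$ as in Theorem 1:*

*(a) $U^\dagger$ maps the Young basis states to within $\varepsilon$ of a complete set of eigenstates of $H$.*

*(b) Applying $U$ to one copy of $\psi_T$ and measuring the YJM elements returns $T$ with probability at least $1-\varepsilon^2$.*

*(c) For every function $g$ with $|g|\le1$,*
$$\Big\|g(H)-U^\dagger\sum_Tg(E_T)\Pi_T\,U\Big\|\le2\varepsilon.$$

The Schur transform prepares and measures Young basis states in time $\operatorname{poly}(n,d,\log(1/\varepsilon))$ [20]. So (a) and (b) are polynomial-time algorithms.

## IV. An Adiabatic Theorem without a Gap Condition

We embed the chain in a family with inhomogeneities $z\in\mathfrak h$ and a boundary twist $\mu\in\mathfrak h$. Let $V=\mathbb C[W]$, with orthonormal basis $|w\rangle$. Let $L_w$ be left multiplication and $L_\alpha=L_{r_\alpha}$. Define
$$D_\xi(z)|w\rangle=\langle\xi,wz\rangle|w\rangle,\qquad \varsigma_\alpha|w\rangle=\operatorname{sign}(w^{-1}\alpha)|w\rangle,$$
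$$B_\xi(\mu)=\frac12\sum_{\alpha>0}\langle\alpha,\xi\rangle L_\alpha\big(\cot\pi\langle\alpha,\mu\rangle-i\varsigma_\alpha\big).$$
The *charges* $G_\xi(z,\mu)=D_\xi(z)+B_\xi(\mu)$ are Hermitian for real $\xi,z,\mu$. The affine KZ equation is
$$\nabla_\xi(x)\Psi=0\quad(\xi\in\mathfrak h),\qquad \nabla_\xi(x)=\frac{\partial_\xi}{2\pi i}-D_\xi(x)-sB_\xi(\mu), \tag{2}$$
where $\partial_\xi$ differentiates in $\mu$. For $x=sz$ it reads $\partial_\xi\Psi=2\pi isG_\xi\Psi$.

The twisted swaps and gates are
$$R_j|w\rangle=e^{2\pi i\delta_{j0}\langle\mu,w\beta_j\rangle}|wr_{\beta_j}\rangle,\qquad \mathcal K_j(x)=\frac{is+a_j(x)R_j}{is+a_j(x)} .$$
We regard $\mathcal K_j(x)$ as the gate of the move $x\mapsto r_jx$. For a word $y$ in the $r_j$, let $\mathcal K_y(x)$ be the product of the gates of its successive moves. If $y$ is a translation, the limit
$$\mathcal S_y(z,\mu)=\lim_{s\to\infty}\mathcal K_y(sz)$$
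is a unitary, which we call a *scattering operator*.

Let $m_j$ be the positive integers with $\sum_jm_ja_j=1$, and put $\mathcal H(\mu)=\sum_jm_jR_j$. For $y\in W\ltimes Q^*$ with linear part $\bar y$, put $(y\Psi)(\mu)=L_{\bar y}\Psi(y^{-1}\mu)$. The next lemma is classical [12,13], and we verify it in our normalization.

**Lemma 1.** *(a) The system (2) is flat and the charges commute. The action of $W\ltimes Q^*$ preserves solutions and commutes with the $R_j$.*

*(b) $\mathcal K_j(x)\nabla_\xi(x)=\nabla_\xi(r_jx)\mathcal K_j(x)$.*

*(c) The charges at $z=0$ commute with $\mathcal H(\mu)$. The charges at any real $z$ commute with all $\mathcal S_y(z,\mu)$.*

**Lemma 2.** *For real $z$ and $\mu\in A^+$, the charges have simple joint spectrum.*

Call a family of rank-one projectors a *Bethe basis at $z$* if it is the limit of the joint eigenprojectors of the charges along some sequence $\mu\to0$ in $A^+$.

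**Theorem 2.** *Let $s\ge Cn^6$. Let $y$ be any word and let $x'=yx$, where $x,x'$ are real and $|x|,|x'|\le e^s$. Let $\mathcal K=\mathcal K_y(x)$ at $\mu=0$. There are Bethe bases $\{p_l\}$ at $x/s$ and $\{p'_l\}$ at $x'/s$ such that*
$$\Big\|\mathcal K\Big(\sum_l\sigma_lp_l\Big)\mathcal K^\dagger-\sum_l\sigma_lp'_l\Big\|\le\frac{Cn^6}{s}$$
*for all complex numbers $\sigma_l$ with $|\sigma_l|\le1$.*

We outline the proof. Kazhdan–Lusztig theory gives a basis $F$ of solutions of (2) that the gates transport exactly. Along $x=sz$, this basis is holomorphic and invertible in the lower half of the $s$-plane. On the real axis it is orthonormal up to $e^{O(n^3)-\pi|s|}$.

For real diagonal $\sigma$, the function $F\sigma F^{-1}$ therefore almost extends across the real axis by reflection. A qualitative adiabatic argument shows that it has no exponential growth in the half-plane, and the constants of that argument never enter the final bound. It follows that $F\sigma F^{-1}$ is close to a bounded polynomial of degree $O(n^3)$ in $1/s$. Bernstein's inequality then gives the rate.

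Theorem 1 follows by moving from $x=0$ to a point with widely separated coordinates, where the scattering operators reduce to YJM elements.

## Discussion

The Young basis and an eigenbasis of the Heisenberg chain are related, to inverse-polynomial accuracy, by a polynomial-size symmetric circuit. Only two-site gates are needed, although such gates do not generate all SU($d$)-symmetric unitaries when $d\ge3$, even up to sector phases (see [1]). The argument uses neither the string hypothesis nor completeness of the Bethe equations.

### Open Problems

(a) We have not optimized the exponent of $n$, and the cost is polynomial in $1/\varepsilon$. What is the true cost?

(b) We do not give a classical algorithm for the map $T\mapsto E_T$. An efficient high-precision algorithm, uniform in $d$, would fast-forward all of these chains through Corollary 1(c).

(c) The proof relies on integrability and does not cover the frustrated lattices studied in [1]. Is (1) a useful variational starting point for them?

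# Supplemental Material

Throughout, $c=is$ and $v=e^{-\pi s}$. Thus $\operatorname{Re}c>0$ is the lower half of the $s$-plane. Let $h$ be the Coxeter number, and let $\mu_0\in A^+$ be the point where every $a_j$ equals $1/h$.

## SM I. The Connection and the Gates

*Proof of Lemma 1.* Each summand of $B_\xi$ is even in $\alpha$, and $L_w\varsigma_\alpha L_w^{-1}=\varsigma_{w\alpha}$. Hence
$$L_wG_\xi(z,\mu)L_w^{-1}=G_{w\xi}(z,w\mu). \tag{3}$$
Also $L_wR_j(\mu)L_w^{-1}=R_j(w\mu)$, and all these operators are $Q^*$-periodic in $\mu$. This gives the second sentence of (a).

For (b), abbreviate $R=R_j$, $\beta=\beta_j$, $a=a_j(x)$ and $E=D_\xi(\beta)$. Then $R^2=1$ and $RE=-ER$. We claim that
$$R\Big(\frac{\partial_\xi}{2\pi i}-D_\xi(x)\Big)R=\frac{\partial_\xi}{2\pi i}-D_\xi(r_jx),\qquad RB_\xi R=B_\xi+iRE. \tag{4}$$
The first identity is immediate from the definitions.

For the second, put $\varphi(t)=\cot\pi t-i$. Then $B_\xi=\sum_{\gamma>0}b_\gamma$, where
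$$b_\gamma|w\rangle=\tfrac12\langle\xi,w\gamma\rangle\,\varphi(\langle\mu,w\gamma\rangle)\,|wr_\gamma\rangle .$$
Note that $-\varphi(-t)=\varphi(t)+2i=e^{2\pi it}\varphi(t)$. If $j\ne0$, then $Rb_\gamma R=b_{r_\beta\gamma}$, so $RB_\xi R-B_\xi=b_{-\beta}-b_\beta=iRE$.

If $j=0$, put $\gamma'=r_\theta\gamma$. Then
$$Rb_\gamma R|w\rangle=e^{2\pi i\langle\theta,\gamma\rangle\langle\mu,w\gamma'\rangle}b_{\gamma'}|w\rangle .$$
This equals $b_\gamma|w\rangle$ if $\langle\theta,\gamma\rangle=0$, and $b_{\theta-\gamma}|w\rangle$ if $\langle\theta,\gamma\rangle=1$. The remaining root $\gamma=\theta$ changes the sum by $(e^{-2\pi i\langle\mu,w\theta\rangle}-1)b_\theta|w\rangle=iRE|w\rangle$. This proves (4).

By (4), $R\nabla_\xi(x)=\nabla_\xi(r_jx)R+cE$. Also $\nabla_\xi(x)=\nabla_\xi(r_jx)-aE$. Together these give (b).

In the curvature $[\nabla_\xi,\nabla_{\xi'}]$, the terms linear in $s$ cancel root by root. What remains is $s^2[B_\xi,B_{\xi'}]$, which is independent of $x$. By (b) it commutes with all $R_j$. For generic $\mu$, the $R_j$ generate all right multiplications and all diagonal matrices. So the curvature is a traceless scalar and vanishes. This completes (a).

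Finally, (4) gives $[R_j,B_\xi]=-iD_\xi(\beta_j)$, and $\sum_j m_j\beta_j=0$. This proves the first part of (c). For the second, apply (b) along a translation word with $x=sz$, divide by $s$, and let $s\to\infty$. ∎

## SM II. A Kazhdan–Lusztig Basis of Solutions

We first state the results that we quote. The affine Hecke algebra has generators $\mathsf T_j$ with $(\mathsf T_j-v^{-1})(\mathsf T_j+v)=0$. Its Kazhdan–Lusztig basis $\mathsf C_y$ is fixed by the involution $\bar v=v^{-1}$, $\bar{\mathsf T}_j=\mathsf T_j^{-1}$.

The periodic module is the right module with the alcoves as a basis. For $A=yA^+$, put $Ar_j=yr_jA^+$. If $Ar_j$ lies on the positive side of the common wall, then $A\mathsf T_j=Ar_j$. Otherwise $A\mathsf T_j=Ar_j+(v^{-1}-v)A$.

**(KL1)** [21; 22, Sec. 4] There are finite sums $P_A=\sum_Bp_{B,A}B\in A+\sum_Bv\mathbb Z[v]B$, compatible with translation by $Q^*$, with $P_{A^+}=\sum_{w\in W}v^{\ell(w)}wA^+$.

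**(KL2)** [21, Thm. 5.2; 23, Lemma 2.2] Suppose $A=yA^+$ lies in the *box* $\{0<a_j<1\text{ for }j\neq0\}$. Write $\mathsf C_{w_0y}=\mathsf C_{w_0}h_A$, where $h_A=\sum_um_{u,y}(v)\mathsf T_u$ and $u$ runs over minimal coset representatives. Then $P_A=P_{A^+}h_A$.

**(KL3)** [22, Sec. 6; due to Lusztig and Kato] Let $t_{-\alpha}$ be translation by $-\alpha$, and define $\sum_Bq_{B,A}B=\prod_{\alpha>0}(1-v^2t_{-\alpha})^{-1}P_A$. If $d(A,B)$ counts the walls between two alcoves, then
$$\sum_B(-1)^{d(A,B)}q_{w_0B,w_0A}\,p_{B,A'}=\delta_{A,A'}.$$

In (KL2), $\ell(w_0y)$ is at most the sum of the heights of the positive roots, which is $O(n^3)$. Kazhdan–Lusztig polynomials and structure constants have nonnegative coefficients [24]. Comparing $\mathsf C_{w_0y}$ with the product of the $\mathsf T_j+v$ along a reduced word gives $\sum_um_{u,y}(1)\le2^{\ell(w_0y)}$. Hence the absolute values of the coefficients of each $h_A$, and of each $P_A$, sum to $e^{O(n^3)}$.

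Let $\mathcal P_{x,s}$ be the periodic module at $v=e^{-\pi s}$, modulo the relations $A+\nu=e^{2\pi i\langle\nu,x\rangle}A$ for $\nu\in Q$. It has dimension $|W|$ and is generated by $A^+$, an eigenvector of the dominant translations. It is therefore a principal series module. Call $x$ *regular* if $wx-x\notin Q^*$ for all $w\ne1$.

**(KL4)** [25] If $x$ is regular and $\langle\alpha,x\rangle-c\notin\mathbb Z$ for all $\alpha\in\Phi$, then $\mathcal P_{x,s}$ is irreducible.

Let $\mathrm{Sol}$ be the space of solutions of (2) on $A^+$. For real $x$ and $s$, inner products of solutions do not depend on $\mu\in A^+$. Put
$$\Omega=\sum_{\alpha>0}L_\alpha,\qquad \mathbf 1=|W|^{-1/2}\sum_w|w\rangle.$$

**Lemma II.1.** *For complex $x$ and $\operatorname{Re}c>-1/(4N)$, there is a unique solution*
$$\Psi^+=\prod_{\alpha>0}(\sin\pi\langle\alpha,\mu\rangle)^c\,u(\mu)$$
*with $u$ holomorphic at $0$ and $u(0)=\mathbf 1$. It is holomorphic and of exponential type in $(x,s)$, and $u(w\mu)=L_wu(\mu)$. For real $x,s$ it has norm one.*

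*Proof.* The equation for $u$ is (2) with $L_\alpha\cot$ replaced by $(L_\alpha-1)\cot$. Let $\mathcal E$ be the Euler vector field. The radial part of the equation is
$$\mathcal Eu=\big(c(\Omega-N)+\mathcal A(\mu)\big)u,$$
where $\mathcal A$ is holomorphic for $|\operatorname{Re}\langle\alpha,\mu\rangle|<1$, linear in $(x,s)$, and zero at $\mu=0$. We solve
$$u(\mu)=\mathbf 1+\int_0^1t^{c(N-\Omega)}\mathcal A(t\mu)u(t\mu)\frac{dt}t$$
by iteration. We have $\|t^{c(N-\Omega)}\|\le t^{-1/2}$. If $\|\mathcal A(t\mu)\|\le\kappa t$, the $k$th term is at most $(2\kappa)^k/k!$. This gives existence, holomorphy and $\|u\|\le e^{2\kappa}$.

The matrices $k+c(N-\Omega)$ with $k\ge1$ are invertible. So the solution is unique, and by (3) it is equivariant.

Let $\vartheta$ be the one-form obtained by applying the full connection to $u$. It is holomorphic near $0$, since $(L_\alpha-1)u$ vanishes on the wall of $\alpha$. Its contraction with $\mathcal E$ is zero. By flatness, $\vartheta$ satisfies the radial equation, with $\mathcal E$ acting as a Lie derivative. Its lowest homogeneous part would be killed by some $k+c(N-\Omega)$ with $k\ge1$, so $\vartheta=0$.

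The norm is found by letting $\mu\to0$. ∎

For $\Psi\in\mathrm{Sol}$, define $\Psi\mathsf T_j$ by continuing $\Psi$ to $r_jA^+$ through $\operatorname{Im}a_j<0$ and then applying $r_j$. This operator is entire and of exponential type in $(x,s)$.

For $\nu\in Q^*$, let $\omega_\nu\in W\ltimes Q^*$ be the element that preserves $A^+$ and equals translation by $\nu$ modulo $W_{\rm aff}$. It fixes $\mu_0$.

**Lemma II.2.** *The operators $\mathsf T_j$ make $\mathrm{Sol}$ a module of the affine Hecke algebra. They are Hermitian for real $x$ and real $s\neq0$. If $x$ is regular, or real and strictly dominant, there is a nonzero module map $J:\mathcal P_{x,s}\to\mathrm{Sol}$ with*
$$J(A+\nu)=e^{2\pi i\langle\nu,x\rangle}\omega_\nu J(A),\qquad\nu\in Q^*. \tag{5}$$

*Proof.* Take real $x$ and real $s\ne0$. Restrict (2) to a line perpendicular to the wall $a_j=0$ at an interior point, with coordinate $t=a_j$. The residue at $t=0$ is $cL$, where $L=L_{\beta_j}$, and it is nonresonant. So the solutions are $g(t)t^{cL}\psi$, with $g$ holomorphic, $g(0)=1$ and $g(-t)=Lg(t)L$.

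Such a solution has norm $\|\psi\|$, and $\mathsf T_j$ acts on $\psi$ by $Le^{\pi sL}$. This is Hermitian, with eigenvalues $v^{-1}$ and $-v$. The quadratic relation extends to all parameters by analyticity.

Next consider the tube where $\operatorname{Im}\langle\alpha,\mu\rangle>0$ for all $\alpha>0$. There the coefficients of (2) are power series in $e^{2\pi i\langle\beta_j,\mu\rangle}$, $j\ne0$. The constant term is triangular with respect to length, with diagonal entries $\langle\xi,wx\rangle$. Let $Q_+$ consist of the nonnegative integer combinations of positive roots. Under either hypothesis, $wx-x\notin Q_+$ for $w\ne1$. The Frobenius method therefore gives the Harish-Chandra solution
$$\Xi=\sum_{\nu\in Q_+}\psi_\nu e^{2\pi i\langle x+\nu,\mu\rangle},\qquad\langle1|\psi_0\rangle=1,$$
which depends continuously on $x$.

Continue $\Xi$ to each real alcove, and put $J(yA^+)=y^{-1}(\Xi|_{yA^+})$ for $y\in W_{\rm aff}$. Quasi-periodicity of $\Xi$ gives (5). Crossing a wall in the positive direction through the tube is the continuation that defines $\mathsf T_j$. So $J(Ar_j)=J(A)\mathsf T_j$ for such a crossing, and the quadratic relation handles the opposite direction.

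By (KL4), $J$ is bijective for generic parameters. The braid relations on $\mathrm{Sol}$ follow for those parameters, and then for all by analyticity. ∎

Let $l=(\nu,A)$, where $\nu$ runs over representatives of $Q^*/Q$ and $A$ runs over the alcoves in the box. The alcoves $A_l=A+\nu$ represent each class modulo $Q$ once. Define
$$f_l=\omega_\nu(\Psi^+h_A),$$
and let $F(x,s;\mu)$ be the square matrix with columns $f_l(\mu)$.

**Proposition II.3.** *There is $b=O(n^3)$ such that the following hold for $\mu\in A^+$.*

*(a) $F$ is holomorphic and of exponential type for $\operatorname{Re}c>-1/(4N)$, and $\|F(x,s;\mu_0)\|\le\exp(n^C(1+|s|+|x|))$. Moreover,*
$$(c+a_j(x)R_j)F(x)=(c+a_j(x))F(r_jx). \tag{6}$$

*(b) For real $x$ and real $s\ne0$,*
$$\|F^\dagger F-1\|\le e^{b-\pi|s|},\qquad\|F^{-1}\|\le e^b(1+1/|s|)^N .$$

*(c) For real $z$, the matrix $F(sz,s;\mu)$ is invertible when $\operatorname{Im}s<0$. Its inverse is of exponential type on $\{\operatorname{Im}s\le0,\ |s|\ge1\}$.*

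*Proof.* (a) The continuation defining $\mathsf T_j$ can follow a half circle from $\mu_0$ to $r_j\mu_0$ on which every affine root has modulus at least $1/h$. The growth bounds then follow from Gronwall's inequality, Lemma II.1 and the bounds on $h_A$.

The gate $\mathcal K_j(x)$ commutes with the $\mathsf T$'s and the $\omega$'s by Lemma 1. It fixes $\mathbf 1$ at $\mu=0$, so it maps $\Psi^+$ to $\Psi^+$ by uniqueness. This gives (6).

(b) Suppose that the hypotheses of (KL4) hold, so that $J$ is bijective. By Lemma II.1, $\Psi^+\mathsf T_j=v^{-1}\Psi^+$ for $j\ne0$. The vectors with this property in $\mathcal P_{x,s}$ are the multiples of $P_{A^+}$, as one sees by comparing coefficients of adjacent alcoves $wA^+$. So $J(P_{A^+})=\gamma\Psi^+$ with $\gamma\neq0$. By (KL2) and (5),
$$\gamma F\Theta=JP. \tag{7}$$
Here $\Theta=\operatorname{diag}(e^{2\pi i\langle\nu,x\rangle})$, and $P$ is the matrix of the vectors $P_{A_l}$ in the basis $A_l$. By (KL3), $P$ is invertible unless $v^2e^{2\pi i\langle\alpha,x\rangle}=1$ for some root $\alpha$. Thus $F$ is invertible under the hypotheses of (KL4).

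For real $x,s$, the $\mathsf T_j$ are Hermitian in the basis $A_l$ as well as on $\mathrm{Sol}$. By Schur's lemma, $J$ is a multiple of a unitary. Since $\|\Psi^+\|=1$,
$$F^\dagger F=\frac{\Theta P^\dagger P\,\Theta^\dagger}{\sum_wv^{2\ell(w)}} .$$
This extends to all real $x$ by continuity. For $s>0$, (KL1) gives $\|P-1\|\le e^{O(n^3)}v$, and (KL3) gives $\|P^{-1}\|\le e^{O(n^3)}(1-v^2)^{-N}$. This proves (b) for $s>0$.

For $s<0$, apply complex conjugation followed by $|w\rangle\mapsto|ww_0\rangle$. This antiunitary map takes solutions at $(x,s)$ to solutions at $(-w_0x,-s)$. It preserves $\Psi^+$, commutes with the $\omega_\nu$, and turns $\mathsf T_j$ into $\mathsf T_j^{-1}$. So it sends $\Psi^+h_A$ to $\Psi^+\bar h_A$.

Now $\mathsf C_{w_0}\bar h_A=\mathsf C_{w_0}h_A$, and $\Psi^+\mathsf C_{w_0}$ is a nonzero multiple of $\Psi^+$. Hence $\Psi^+\bar h_A=\Psi^+h_A$. The map therefore takes $F(x,s)$ to $F(-w_0x,-s)$, which proves (b) for $s<0$.

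(c) The zero set of $\det F$ in $\{(x,c):\operatorname{Re}c>0\}$ has pure codimension one. By the invertibility just shown, it is a union of hyperplanes of the forms $\langle\alpha,x\rangle=k$ and $a(x)=c$, where $k\in\mathbb Z$ and $a$ is an affine root. The first form is excluded by (b) and continuity.

Suppose $\det F$ vanishes on $a(x)=c$ for a *positive* affine root $a$. By (6), it also vanishes on $(r_ja)(x)=c$ whenever $a\ne a_j$. Such moves connect all positive affine roots. Indeed, each reduces to a simple root, and adjacent simple roots are linked through their sum.

At $x=0$, the determinant would then vanish at every positive integer $c$. It has exponential type and is bounded on the imaginary $c$-axis. By Carlson's theorem [26] it would vanish identically, contradicting (b).

On the line $x=sz$, the equation $\langle\alpha,x\rangle+k=c$ reads $c(1+i\langle\alpha,z\rangle)=k$. With $\operatorname{Re}c>0$ this forces $k\ge1$, so the affine root is positive. This proves invertibility.

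Finally, multiply $\det F(sz,s)$ by a power of $(s-i)/s$ to remove a possible zero at $s=0$. The logarithm of the modulus of the product is harmonic in the half-plane, bounded on the real axis, and bounded above by a multiple of $1+|s|$. It is therefore a bounded function plus a multiple of $\operatorname{Im}s$ [26]. So $1/\det F$, and hence $F^{-1}$, has exponential type. ∎

## SM III. The Adiabatic Limit at Fixed $n$

*Proof of Lemma 2.* Let $V_k$ be spanned by products of at most $k$ charges applied to $\mathbf 1$. Charges at two values of $\mu$ differ by a combination of the $L_\alpha$. So (3) shows inductively that each $V_k$ is invariant under all $L_w$.

The union of the $V_k$ is thus invariant under the $L_w$ and under the charges at every $\mu$. By their construction, all $f_l(sz,s)$ take values in this union. By Proposition II.3(b), it equals $V$. Commuting Hermitian matrices with a cyclic vector have simple joint spectrum. ∎

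**Lemma III.1.** *Fix real $z$ and $\mu\in A^+$. The joint eigenprojectors of the charges can be labeled $p_l(z,\mu)$ so that, for every diagonal matrix $\sigma$, the function*
$$Z(s)=F(sz,s;\mu)\,\sigma\,F(sz,s;\mu)^{-1}$$
*tends to $\sum_l\sigma_lp_l(z,\mu)$ as $s\to+\infty$. It is also bounded at infinity along some ray in the open lower half-plane.*

*Proof.* Constants in this proof may depend on $n,z,\mu$. We measure distances between lines by angles.

*Step 1: a starting point.* Fix a small complex ball around $\mu$ whose closure has real part inside $A^+$. Let $z'$ be near a large multiple $z_*$ of $\mu_0$, and let $x=sz'$ with $s>0$. Write $A_l=yA^+$.

For $\mu'$ in the ball, consider the ray $y\mu'+i\eta\mu_0$ with $\eta\ge0$. Along it, $d\Xi/d\eta=-2\pi sG_{\mu_0}\Xi$. The term $B_{\mu_0}$ is bounded. The term $D_{\mu_0}(z')$ has top eigenvector $|1\rangle$, with a gap that grows with $z_*$. So any fixed narrow cone around $|1\rangle$ is preserved as $\eta$ decreases, once $z_*$ is large. This cone also contains $\psi_0$.

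Consequently $J(A_l)$ stays close to the line of $|\bar y^{-1}\rangle$ on the whole ball. So does exactly one eigenline of the charges at $(z',\mu)$, which we label $l$. Distinct $l$ have distinct $\bar y$. Fix such a $z_*$, and extend the labels continuously to all $z'\in\mathfrak h$ by Lemma 2.

*Step 2: reference lines.* Let $z'$ range over a compact neighborhood of the segment from $z_*$ to $z$. By Lemma 2 and compactness, there is $g>0$ such that each $z'$ admits a unit vector $\xi$ for which the eigenvalues $g_j$ of $G_\xi(z',\mu)$ are $g$-separated.

Fix $l$, and use coordinates $\zeta_j=\Psi_j/\Psi_l$, $j\neq l$, in an orthonormal eigenbasis. Consider segments $\mu'+i\eta\xi$ with $|\mu'-\mu|\le\delta$ and $|\eta|\le\delta$. Along them,
$$\frac{d\zeta_j}{d\eta}=-2\pi s\big[(g_j-g_l)\zeta_j+e_j(\eta,\zeta)\big].$$
On $\|\zeta\|\le1$, the term $e$ and its Lipschitz constant are $O(\delta)$.

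Impose $\zeta_j(-\delta)=0$ when $g_j>g_l$, and $\zeta_j(\delta)=0$ otherwise. For small $\delta$ and $|\arg s|\le\pi/4$, variation of constants gives a contraction. Its fixed point is $O(\delta)$ and is holomorphic in $s$. Call its line at $\eta=0$ the *reference line* $\mathcal L_l(z',\mu',s)$.

Applying the same integral equations to a difference of two solutions gives, for any $\delta_1\le\delta$:

$(*)$ Two solutions with $\|\zeta\|\le1$ on $|\eta|\le\delta_1$ differ at $\eta=0$ by $O(e^{-g\delta_1\operatorname{Re}s})$.

Comparing with the same construction on arbitrarily short segments shows that $\mathcal L_l(z',\mu,s)$ tends to the range of $p_l(z',\mu)$ as $s\to+\infty$.

*Step 3: transport of reference lines.* Let $s$ be real and large. For complex $|\kappa|\le1$, consider parallel transport from a point of the segment to its translate by $\kappa/s$. This equals $\exp(2\pi iG_\kappa(z',\mu))+O(\delta)$. The leading term is diagonal and bounded, with bounded inverse.

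By flatness, the transport maps the reference solution to a solution on the shifted segment with $\zeta=O(\delta)$. By $(*)$, it maps reference lines to reference lines up to an exponentially small error.

Each such step amplifies earlier errors by a bounded factor. We may therefore iterate $\delta_1s$ times for a small fixed $\delta_1$. We conclude that the solution of (2) through $\mathcal L_l(z',\mu,s)$ has $\zeta=O(\delta)$ on the entire complex ball $|\mu'-\mu|\le\delta_1$.

Next, fix a word $y$ for each translation by $\nu=\pm\beta_j$, $j\ne0$. On this ball,
$$\mathcal K_y(sz')=\mathcal S_y(z',\mu)+O(\delta+1/s).$$
The leading term is a diagonal unitary by Lemma 1(c). So $\mathcal K_y$ maps the solution just considered to a solution at $z'+\nu/s$ with $\|\zeta\|\le1$ on the ball. By $(*)$, it maps $\mathcal L_l(z',\mu,s)$ exponentially close to $\mathcal L_l(z'+\nu/s,\mu,s)$.

*Step 4: conclusion.* Choose $x_*\in sz+Q$ within $O(1)$ of $sz_*$. Equation (7) holds there by continuity, with $J$ a multiple of a unitary. So the line of $f_l(x_*)$ is exponentially close to that of $J(A_l)$. By Step 1 and $(*)$, it is exponentially close to the reference line.

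Join $x_*$ to $sz$ by $O(s)$ translations that stay near the straight segment. At the real point $\mu$ their gates are unitary, and they transport $f_l$ exactly by (6). The errors of Step 3 therefore add. So the line of $f_l(sz,s;\mu)$ is exponentially close to $\mathcal L_l(z,\mu,s)$.

Let $\tilde Z(s)$ act by $\sigma_l$ on $\mathcal L_l(z,\mu,s)$. It is bounded and holomorphic in the sector, and it has the stated limit. The difference $Z-\tilde Z$ decays exponentially on the positive axis. It has exponential type in the lower half of the sector by Proposition II.3(c). By the Phragmén–Lindelöf principle, it is bounded on rays sufficiently close to the axis. ∎

## SM IV. The Polynomial Rate

**Lemma IV.1.** *Let $b\ge1$. Let $Z$ be a matrix function holomorphic near $\{\operatorname{Im}s\le0,\ |s|\ge1\}$ and bounded on this set by $e^b$. Suppose that $Z(s)\to Z_\infty$ as $s\to+\infty$, and that for real $|s|\ge1$,*
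$$\|Z-Z^\dagger\|\le e^{b-\pi|s|},\qquad\|Z\|\le1+e^{b-\pi|s|}.$$
*Then for real $s\ge Cb$,*
$$\|Z(s)-Z_\infty\|\le\frac{Cb^2}s+e^{-2s}\log\Big(2+\sup_{[s-1,s+1]}\|Z'\|\Big).$$

*Proof.* Extend $Z$ to the upper half-plane as $Z(\bar s)^\dagger$. Let $\mathcal C$ consist of the unit circle and the real rays $|t|\ge1$. Apply Cauchy's formula in two large half-annuli. The outer circle contributes a constant in the limit, so
$$Z(s)=Z_0+\int_{\mathcal C}\frac{j(t)}{s-t}\,dt,\qquad\|j(t)\|\le e^{b+\pi-\pi|t|}. \tag{8}$$
On the rays, $j=\pm(Z-Z^\dagger)/2\pi i$.

Put $\eta=e^{-b}$ and $m=\lceil b\rceil$. Let $s$ be real with $|s|\ge C_1b$, where $C_1$ is a large constant. The boundary values of $\|Z\|$ are at most $2$ where $|t|>b$. The rest of the boundary has harmonic measure $O(\eta)$ as seen from $s-i\eta$. Hence $\|Z(s-i\eta)\|=O(1)$.

With $t'=t+i\eta$, insert into (8) the identity
$$\frac1{s-t'}=\sum_{k<m}\frac{t'^k}{s^{k+1}}+\frac{(t'/s)^m}{s-t'}.$$
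This writes $Z(s-i\eta)$ as $\mathcal Q(1/s)$ plus a remainder, where $\mathcal Q$ is a matrix polynomial of degree at most $m$.

The part $|t|\le|s|/2$ of the remainder is at most $e^b(Cm/|s|)^m\,C/|s|$. The rest is at most $C\eta^{-1}e^{b-\pi|s|/2}$. Both are $O(1/|s|)$ when $C_1$ is large.

So $\mathcal Q(0)=Z_\infty$, and $\|\mathcal Q\|=O(1)$ on $[-1/(C_1b),1/(C_1b)]$. Apply Bernstein's inequality to $\langle\phi|\mathcal Q|\psi\rangle$ for all unit vectors $\phi,\psi$. It gives $\|\mathcal Q'\|=O(mb)$ on the middle half of this interval. Therefore
$$\|Z(s-i\eta)-Z_\infty\|=O(b^2/s)\qquad(s\ge2C_1b).$$

It remains to compare $Z(s)$ with $Z(s-i\eta)$ using (8). The part $|t-s|>1$ of the contour contributes $O(1/s)$. On $|t-s|\le1$ we have $\|j\|\le\delta:=e^{b+2\pi-\pi s}$, and $j$ has Lipschitz constant at most $\kappa:=\sup_{[s-1,s+1]}\|Z'\|$. Subtracting $j(s)$ bounds this contribution by
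$$C\delta+C\int_0^1\frac{\min(\kappa t,\delta)}t\,dt\le C\delta\big(s+\log(2+\kappa)\big).$$
For $s\ge Cb$ this is at most $e^{-2s}\log(2+\kappa)$. ∎

*Proof of Theorem 2.* It suffices to treat real $\sigma_l\in[-1,1]$. Write $s_0$ for the given value of $s$, and let $z=x/s_0$. For $0<t\le1$, let $Z_t(s)$ be the function of Lemma III.1 at $\mu=t\mu_0$.

By Proposition II.3(b), the function $(s/(s-i))^NZ_t(s)$ is bounded by $e^{O(n^3)}$ on the real axis. In particular it has no pole at $0$. It is holomorphic and of exponential type in the lower half-plane. By Lemma III.1 it is bounded on an interior ray.

The Phragmén–Lindelöf principle on the two resulting sectors shows that it is bounded. Its supremum is then at most its supremum on the real axis. This bound is independent of $t$ and of all constants in Lemma III.1.

For real $s$ we have $Z_t=F\sigma(F^\dagger F)^{-1}F^\dagger$. So Proposition II.3(b) gives the remaining hypotheses of Lemma IV.1, with $b=O(n^3)$.

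To let $t\to0$ we need a derivative bound uniform in $t$. Let $\mathbb E$ take the block-diagonal part of a matrix with respect to the eigenspaces of $\Omega$. It is a contraction that respects adjoints, so Lemma IV.1 also applies to $\mathbb EZ_t$.

Along the ray $t\mu_0$, equation (2) has the form $d\Psi/dt=(is\Omega/t+\mathcal B(t))\Psi$. For real $|s-s_0|\le1$, both $\mathcal B$ and $\partial_s\mathcal B$ have norm at most $\kappa:=n^C(1+s_0+|x|)$. Write the transport from $\mu_0$ to $t\mu_0$ as $t^{is\Omega}Y_t(s)$. Then $Y_t$ is unitary, and Duhamel's formula gives
$$\|\partial_sY_t\|\le\kappa\int_0^1(1+2N|\log t'|)\,dt'=(2N+1)\kappa .$$
Moreover, $\mathbb EZ_t=\mathbb E(Y_tZ_1Y_t^\dagger)$. Cauchy's estimate and Proposition II.3 bound $Z_1'$. Altogether,
$$\log(2+\|\partial_s\mathbb EZ_t\|)\le n^C(1+s_0+|x|).$$
Since $|x|\le e^{s_0}$, Lemma IV.1 yields
$$\Big\|\mathbb EZ_t(s_0)-\mathbb E\sum_l\sigma_lp_l(z,t\mu_0)\Big\|\le\frac{Cn^6}{s_0}. \tag{9}$$
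The same holds at $x'$.

Choose a sequence $t\to0$ along which the eigenprojectors at both endpoints converge, to $p_l$ and $p'_l$. Since $2\pi t\,G_{\mu_0}(z,t\mu_0)\to\Omega$, these limits commute with $\Omega$ and are fixed by $\mathbb E$.

By (6), the gate product at $\mu=t\mu_0$ conjugates $Z_t(s_0)$ at $x$ exactly to its counterpart at $x'$. This product tends to $\mathcal K$, which commutes with $\Omega$. Applying $\mathbb E$ and using (9) at both endpoints proves the theorem. ∎

## SM V. Proof of Theorem 1

From now on $\mu=0$. For the periodic chain let $V_0=V$. For the open chain let $V_0\subset V$ consist of the vectors invariant under the normal subgroup of sign changes. In both cases $V_0$ is the regular representation of $S_n$, with $R_j=\tau_j$ for $1\le j<n$.

In the periodic case $R_0=(1,n)$ and $\mathcal H(0)=H$. In the open case $R_n=\tau_1$ and $R_0=\tau_{n-1}$ on $V_0$. Here $m_j=1$ for $j\in\{0,1,n-1,n\}$ and $m_j=2$ otherwise, so $\mathcal H(0)=2H$ on $V_0$. Fix a copy of $S^\lambda$ in $V_0$.

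*Step 1: a word for the circuit.* It is convenient to allow extra moves.

- For the open chain, allow $x_1\mapsto-x_1$ and $x_n\mapsto1-x_n$, each with gate $1$.
- For the periodic chain, allow $x\mapsto(x_2,\dots,x_n,x_1+1)$, with gate $\tau_{n-1}\cdots\tau_1$.

Each extra move permutes the $a_j$, and its gate permutes the $R_j|_{V_0}$ in the same way. So the extra moves can be pushed to the end of any sequence. If each occurs a multiple of $2n$ times, they cancel and leave a word in the $r_j$.

A *round* of site $m$ first moves coordinate $x_m$ to the left end. In the open case it reflects the coordinate there, moves it to the right end, and reflects it again. In the periodic case it applies the extra move instead. It then returns the coordinate to position $m$. The net effect is $x_m\mapsto x_m+1$.

Use the identity
$$K_j(a)=\tau_j\Big(1+\frac{is(\tau_j-1)}{a+is}\Big)$$
and cancel the permutations. The gate of a round becomes an ordered product of unitaries
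$$1+\frac{is\,((j,m)-1)}{a+is},\qquad a=x_m\pm x_j+O(1). \tag{10}$$
There are $\chi$ factors for each $j\ne m$, where $\chi=2$ for the open chain and $\chi=1$ for the periodic chain. If $x_j=0$ for $j<m$ and $x_m=k$, the factors with $j<m$ multiply to $\Sigma_m(k)$.

Put $\Lambda=2n\lceil s\rceil^3$. Starting from $x=0$, perform $\Lambda^m$ rounds of site $m$, for $m=n,n-1,\dots,2$ in turn. This defines a word with gate $\mathcal K$ and endpoint
$$x'=(0,\Lambda^2,\dots,\Lambda^n),\qquad|x'|\le e^s .$$

During stage $m$, each factor with $j>m$ is $1+O(s/\Lambda^{m+1})$. Dropping all such factors in all stages costs $O(n^2s/\Lambda)$. Also, for $k\ge ns$, (10) gives
$$\Sigma_m(k)=\exp\big(i\chi s(X_m-m+1)/k\big)+O(n^2s^2/k^2).$$
Both $M$ and $\Lambda^m$ are at least $Cn^3s^2/\varepsilon$. So changing the number of sweeps from $\Lambda^m$ to $M$ multiplies stage $m$ on the left by a function of $X_m$, up to an error $O(\varepsilon/(Cn))$. That function commutes with all later stages. Hence, on $V_0$,
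$$\|\mathcal K-\Delta U\|\le\varepsilon/2 \tag{11}$$
for a unitary $\Delta$ that is diagonal in the Young basis.

*Step 2: the two ends.* Apply Theorem 2 to this word. By Lemma 1(c), the $p_l$ commute with $\mathcal H(0)$, and the $p'_l$ commute with all scattering operators at $z=x'/s$.

Let $\mathcal S_m$ be the scattering operator of $2n$ rounds of site $m$. By (10), on $V_0$,
$$\mathcal S_m=1+\frac{2in\chi}{z_m}(X_m-m+1)+O\Big(\frac{n^2}{\Lambda z_m}+\frac{n^4}{z_m^2}\Big).$$
The Hermitian operator
$$m-1+\frac{z_m}{4in\chi}(\mathcal S_m-\mathcal S_m^\dagger)$$
is therefore within $O(n/\Lambda)$ of $X_m$ on $V_0$. Round its eigenvalues on $V$ to the nearest integers, and call the result $X'_m$. This operator preserves $S^\lambda$ and is still within $O(n/\Lambda)$ of $X_m$ there. It has the form $X'_m=\sum_lk_{l,m}p'_l$ with integers $k_{l,m}$.

*Step 3: exact eigenvectors.* We finish with a standard averaging argument for nearby representations (compare [27]). For $\phi\in(\mathbb R/2\pi\mathbb Z)^{n-1}$, define
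$$\rho(\phi)=\sum_le^{i\phi\cdot k_l}p_l\quad\text{on }V,\qquad \rho_0(\phi)=\mathcal K^\dagger e^{i\phi\cdot X}\mathcal K\quad\text{on }S^\lambda .$$
Put $\delta=n^6/s$. By Theorem 2, $\rho(\phi)$ is within $O(\delta)$ of $\mathcal K^\dagger e^{i\phi\cdot X'}\mathcal K$. The latter preserves $S^\lambda$ and is within $O(\delta)$ of $\rho_0(\phi)$ there.

Let $e$ be the projector onto $S^\lambda$. Average $\rho(\phi)e\rho(\phi)^\dagger$ over $\phi$, and let $e'$ be the spectral projector of the average above $1/2$. Then $e'$ commutes with $\rho$ and with $\mathcal H(0)$, and $\|e-e'\|=O(\delta)$.

Let $u$ be the polar part of $ee'+(1-e)(1-e')$. It commutes with $\mathcal H(0)$, is within $O(\delta)$ of $1$, and maps the range of $e'$ onto $S^\lambda$. So $\rho_1=u\rho u^\dagger|_{S^\lambda}$ is a representation that commutes with $H$ and is uniformly within $O(\delta)$ of $\rho_0$.

Let $u'$ be the polar part of the average of $\rho_1(\phi)\rho_0(\phi)^\dagger$. Then $u'\rho_0=\rho_1u'$ and $\|u'-1\|=O(\delta)$. The YJM eigenvalues separate tableaux, so $\rho_1$ has one-dimensional joint eigenspaces, spanned by the vectors $u'\mathcal K^\dagger|T\rangle$. Since $H$ commutes with $\rho_1$, these are eigenvectors of $H$.

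Set $|\psi_T\rangle=u'\mathcal K^\dagger\Delta|T\rangle$. By (11),
$$\Big\|U-\sum_T|T\rangle\langle\psi_T|\Big\|\le\frac\varepsilon2+O\Big(\frac{n^6}s\Big)\le\varepsilon .\qquad∎$$
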